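# SHARP REGULARITY CONDITIONS FOR SOLUTION PATHS OF STATIONARY POINT PROBLEMS ON POINTED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a continuous function on a polyhedron $\Omega\subset R^n$, $n\ge2$, containing no line. We study a one-parameter system, determined by a starting point $w$ and a direction $h$, whose solutions at parameter zero are the stationary points of $f$. For a closely related system on cones, Dai and Yamamoto obtained a solution path for $C^1$-functions under a regular value assumption. We remove that assumption and lower the smoothness.

Under a boundary condition, satisfied when $f$ is strongly copositive with respect to $w$, a path leads from $w$ toward the set of stationary points for almost every $h$. This holds for every $w$ if $f$ is locally Lipschitz, for every interior $w$ if $f$ is locally one-sided Lipschitz, and for almost every $w$ if $f$ is in the Sobolev class $W^{1,n-1}_{\rm loc}$. The path ends at a stationary point if the set of stationary points is totally disconnected. The exponent $n-1$ cannot be lowered, and no modulus of continuity weaker than the Lipschitz one suffices. For locally Lipschitz $f$ we also bound the mean number of pivots of a simplicial algorithm.

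## 1. Introduction

The stationary point problem reads:

(1.1) for a closed convex set $\Omega\subset R^n$ and a continuous $f:\Omega\to R^n$, find $x\in\Omega$ with

$$(y-x)^tf(x)\ge0\quad\text{for all } y\in\Omega .$$

It includes the linear and nonlinear complementarity problems. A path following method embeds (1.1) in a one-parameter family of problems and moves along their solutions. Its first requirement is that the solution set of the family contain a path from the starting point to a stationary point.

Dai and Yamamoto [12] constructed such a family for a pointed polyhedral cone. Their main theorems, Theorems 6.4 and 6.7 of [12], provide a path under three hypotheses. The function is $C^1$, it satisfies a boundary condition implied by strong copositivity, and zero is a regular value of the system. Their algorithm for affine functions was developed further by Dai and Talman [11], and wider matrix classes were treated by Cao and Ferris [8] and by Kim, Huber and Ferris [18]. The present paper concerns the path theorems for nonlinear functions.

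The usual way to dispense with a regular value assumption is to choose a parameter at random, as in Chow, Mallet-Paret and Yorke [9] and Watson [22]. This rests on Sard's theorem, which here requires essentially two derivatives and is false for $C^1$-functions (Kaufman [17]). For continuous functions, Browder [7] and Eaves [13] obtain a connected set of solutions, but such a set need not contain a path. The methods of Eaves and Saigal [14], Dai, van der Laan, Talman and Yamamoto [10], and Billups and Watson [5] accept nonsmooth functions, and follow paths of interpolated or smoothed systems.

We ask how much regularity is needed for the exact system to contain a path. For a cone $\Omega$ our system requires $x$ to be a stationary point of $f+sh$ on $\min\{s,1\}w+\Omega$. The system of [12] has $\max\{s-1,0\}h$ in place of $sh$. Under a boundary condition we prove the following, with no regular value assumption and no perturbation of the target problem.

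- For almost every $h$ there is a solution path from $w$ whose limit points are stationary points, in each of the three cases listed in the abstract (Theorem 5.2). It converges if the set of stationary points is totally disconnected.
- This is false for $W^{1,p}$ with $p<n-1$, and for every modulus of continuity weaker than the Lipschitz one, even for strongly copositive functions with one stationary point (Theorem 7.3).
- The change of system is needed. The system of [12] can lack a path for an open set of $(w,h)$ even when $f$ is $C^\infty$ and strongly copositive (Theorem 7.4).

We use the coarea formula in place of Sard's theorem. It is well known that almost every level set of a Lipschitz map from $R^{n+1}$ to $R^n$ has locally finite length; see Alberti, Bianchini and Crippa [3]. The Lipschitz case could also be deduced from this fact. The Sobolev coarea formula of Malý, Swanson and Ziemer [20] would require $p>n-1$ or a Lorentz space condition. To reach $p=n-1$ we estimate only the solution sets of polynomial approximations, and then pass to a limit of paths.

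Section 2 collects the tools. Section 3 introduces the system and the boundary condition, and Section 4 estimates the length of the solution set. The main theorems are proved in Section 5. Section 6 treats the algorithm, and Section 7 gives the counterexamples.

## 2. Basic Theorems on Connected Sets and Paths

We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure and $B_R$ for the closed ball of radius $R$ about the origin. The linear subspace parallel to a convex set $X$ is $\operatorname{tng}X$, and $P_T$ is the orthogonal projection onto a subspace $T$. An arc is an injective path. Subpaths are non-overlapping if their parameter intervals have disjoint interiors. For $V\subset\Omega$, the boundary $\partial V$ is taken relative to $\Omega$.

**Theorem 2.1** (Browder [7]). Let $\Omega\subset R^n$ be closed and convex, and let $V\subset\Omega$ be bounded and relatively open. Let $\Gamma:\bar V\times[0,S]\to\Omega$ be continuous. Suppose that $\Gamma(x,s)\ne x$ whenever $x\in\partial V$, and that $\Gamma(\cdot,S)$ is a constant belonging to $V$. Then $\{(x,s)\mid \Gamma(x,s)=x\}$ has a connected subset meeting both $s=0$ and $s=S$.

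**Theorem 2.2** (coarea formula, Federer [16]). Let $\theta$ be a $C^1$-function from an open subset of $R^d$, $d\ge2$, into $R^{d-1}$ or into the $(d-1)$-dimensional unit sphere. Let $Y$ be a measurable subset of its domain. Then $\mathcal H^1(Y\cap\theta^{-1}(v))$ is measurable in $v$. Its integral equals the integral over $Y$ of the product of the $d-1$ largest singular values of $D\theta$.

The next criterion is also known; see Aizenman and Burchard [1].

**Lemma 2.3.** Let $\gamma_j:[0,1]\to R^k$ be uniformly bounded paths. Suppose that for each $\varepsilon>0$ the number of non-overlapping subpaths of $\gamma_j$ of diameter at least $\varepsilon$ is bounded independently of $j$. Then, after reparametrization, a subsequence converges uniformly.

Proof: For each $i\ge1$, cut $[0,1]$ successively into intervals on which $\gamma_j$ has diameter $2^{-i}$, the last diameter possibly being smaller. There are at most $N_i$ intervals, with $N_i$ independent of $j$. Let $\mu_i$ be the probability measure that gives them equal masses and is uniform on each.

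Reparametrize $\gamma_j$ by the distribution function of $\sum_i2^{-i}\mu_i$. Each interval of the $i$th partition now has length at least $2^{-i}/N_i$, so a shorter interval meets at most two of them. The paths are therefore equicontinuous, and the Arzelà–Ascoli theorem applies. □

## 3. Basic System and Convergence Condition

Throughout, $n\ge2$, the polyhedron $\Omega=\{x\mid A^tx\le b\}$ is nonempty and contains no line, and $f:\Omega\to R^n$ is continuous. Put

$$K=\{x\mid A^tx\le0\},\qquad K^+=\{y\mid y^tx\ge0\text{ for all }x\in K\}.$$

Since $K$ is pointed, $\operatorname{int}K^+\neq\emptyset$. For $w\in\Omega$ and $s\ge0$ define

$$\Omega_s=\{x\mid A^tx\le\lambda A^tw+(1-\lambda)b\},\qquad\lambda=\min\{s,1\}.$$

Thus $\Omega_s=sw+(1-s)\Omega$ for $s<1$, and $\Omega_s=w+K$ for $s\ge1$. These sets decrease with $s$ and all contain $w$. For $h\in\operatorname{int}K^+$ the basic system in $(x,s)$ is

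$$x\in\Omega_s,\qquad (y-x)^t(f(x)+sh)\ge0\quad\text{for all }y\in\Omega_s. \tag{3.1}$$

At $s=0$ this is (1.1).

Let $\Pi_s$ be the Euclidean projection onto $\Omega_s$. The projection onto a nonempty polyhedron is continuous and piecewise affine in the point and the right-hand side jointly (see [15]). Hence $\Pi_s(z)$ is Lipschitz in $(z,s)$. System (3.1) is equivalent to

$$x=\Pi_s(x-f(x)-sh). \tag{3.2}$$

The following is Condition 6.1 of [12].

**Condition 3.1.** There is a set $U\subset\Omega\setminus\{w\}$ which meets every unbounded connected subset of $\Omega$ containing $w$, and on which $(x-w)^tf(x)>0$.

As in [12], $f$ is strongly copositive with respect to $w$ if, for some $\alpha>0$, we have $(x-w)^t(f(x)-f(w))\ge\alpha\|x-w\|^2$ on $\Omega$.

**Definition 3.2.** A pair $(w,h)\in\Omega\times\operatorname{int}K^+$ is *admissible* if $w$ has a bounded relatively open neighborhood $V\subset\Omega$ such that

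$$(x-w)^tf(x)>0\quad\text{and}\quad(x-w)^t(f(x)+h)>0\qquad\text{for all }x\in\partial V .$$

**Lemma 3.3.**

(a) If Condition 3.1 holds at $w^0$, then $(w,h)$ is admissible for all $w\in\Omega$ near $w^0$ and all sufficiently small $h\in\operatorname{int}K^+$.

(b) If $f$ is strongly copositive with respect to $w$, or if $\Omega$ is bounded, then $(w,h)$ is admissible for every $h\in\operatorname{int}K^+$.

Proof: (a) The closed set $Z=\{x\in\Omega\mid(x-w^0)^tf(x)\le0\}$ contains $w^0$ and misses $U$. So its component containing $w^0$ is compact. A compact component of a locally compact metric space lies in a compact open subset. Let $Z_0\subset Z$ be such a subset, and put

$$V=\{x\in\Omega\mid\operatorname{dist}(x,Z_0)<\varepsilon\},\qquad 0<\varepsilon<\operatorname{dist}(Z_0,Z\setminus Z_0).$$

Then $(x-w^0)^tf(x)>0$ on the compact set $\partial V$. This inequality survives small changes of $w^0$ and $f$.

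(b) Take for $V$ the intersection of $\Omega$ with a large open ball about $w$. □

**Lemma 3.4.** Let $(w,h^0)$ be admissible with neighborhood $V$. There are a closed ball $H\subset\operatorname{int}K^+$ about $h^0$ and numbers $e_0>0$, $S>1$ such that, for $h\in H$ and $\|e\|\le e_0$,

$$(x-w)^t(f(x)+e+sh)>0\qquad\text{for }x\in\partial V,\ s\ge0, \tag{3.3}$$

$$w-x+f(x)+e+Sh\in K^+\qquad\text{for }x\in\bar V, \tag{3.4}$$

where (3.3) is asserted for $x\in\Omega_s$. In particular, (3.1) with $f(x)+e$ in place of $f(x)$ has no solution with $x\in\partial V$.

Proof: By compactness, the two inequalities of Definition 3.2 hold for $f+e$ and $h\in H$ if $H$ and $e_0$ are small. For $s\le1$, (3.3) is a convex combination of them. For $s\ge1$ it follows from the second one, because $x-w\in K$ gives $(x-w)^th\ge0$.

Since $f$ is bounded on $\bar V$ and $H$ is compact in $\operatorname{int}K^+$, (3.4) holds for large $S$. The last assertion follows by taking $y=w$ in (3.1). □

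**Lemma 3.5.** In the setting of Lemma 3.4, let $g$ be a polynomial map with $\|g-f\|\le e_0$ on $\bar V$. For every $h\in H$, the solution set of (3.1) for $g$ contains an arc in $\bar V\times[0,S]$ from $(w,S)$ to a point with $s=0$.

Proof: Put $\Gamma(x,s)=\Pi_s(x-g(x)-sh)$. By Lemma 3.4 it has no fixed point on $\partial V$, and $\Gamma(x,S)=w$ on $\bar V$. By Theorem 2.1, the component of $(w,S)$ in the solution set over $\Omega\times[0,S]$ reaches $s=0$. This component avoids $\partial V\times[0,S]$, so it lies in $V\times[0,S]$. The solution set is semialgebraic, and the components of a semialgebraic set are arcwise connected [6]. □

## 4. Polynomial Approximation and the Length of the Solution Set

Fix $w\in\Omega$. A *piece* is a pair $(X,T)$ of one of the following types.

(A) $X=w+F$ for a face $F$ of $K$, or $X=F$ for a face $F$ of $\Omega$ containing $w$. Here $T=\operatorname{tng}X$.

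(B) $X=\{sw+(1-s)y\mid y\in F,\ 0<s<1\}$ for a nonempty face $F$ of $\Omega$ with $w\notin F$. Here $T=\operatorname{tng}F$.

Let $M$ be the number of pieces. In type (B) some constraint binding on $F$ is slack at $w$, and its slack at $sw+(1-s)y$ is $s$ times its slack at $w$. Hence $\dim X=\dim T+1$, and $s$ is an affine function $\sigma(x)$ of $x\in X$. Moreover $\sigma\ge\delta$ on $X\cap\Omega_\delta$ for $0<\delta\le1$.

Let $(x,s)$, $s>0$, solve (3.1) for a function $g$. Considering the face of $\Omega_s$ that has $x$ in its relative interior, we find a piece with

$$x\in X,\qquad P_T(g(x)+sh)=0,\qquad\text{and } s=\sigma(x)\text{ in type (B)}. \tag{4.1}$$

We call $h$ *generic* if $P_Th\ne0$ for all pieces with $T\ne\{0\}$. The generic vectors form an open set of full measure. A piece of type (A) with $T=\{0\}$ has $X=\{w\}$. Hence, for generic $h$ and $x\ne w$, (4.1) gives

$$s=\|P_Tg(x)\|/\|P_Th\|\ \text{ in type (A)},\qquad s=\sigma(x)\ \text{ in type (B)}. \tag{4.2}$$

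In particular, each $x\neq w$ occurs with at most $M$ positive values of $s$.

For a piece with $d=\dim X\ge2$ put $L=\operatorname{tng}X$ and

$$J_Xg(x)=(1+\mu_1)\cdots(1+\mu_{d-1}),$$

where $\mu_1\ge\dots\ge\mu_d$ are the singular values of $P_LDg(x)|_L$.

**Condition 4.1.** There are polynomial maps $f_j$, converging to $f$ uniformly on bounded subsets of $\Omega$, such that

$$\sup_j\int_{X\cap\Omega_\delta\cap B_R}J_Xf_j\,d\mathcal H^d<\infty$$

for every piece with $d=\dim X\ge2$, every $\delta\in(0,1]$ and every $R$.

We call $f$ *locally one-sided Lipschitz* if for each compact $E\subset\operatorname{int}\Omega$ there is a $\kappa\ge0$ with

$$(x-y)^t(f(x)-f(y))\ge-\kappa\|x-y\|^2\qquad\text{for } x,y\in E .$$

Every monotone function has this property.

**Lemma 4.2.** Condition 4.1 holds

(a) for every $w\in\Omega$, if $f$ is locally Lipschitz on $\Omega$;

(b) for every $w\in\operatorname{int}\Omega$, if $f$ is locally one-sided Lipschitz;

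(c) for almost every $w\in\operatorname{int}\Omega$, if $f\in W^{1,n-1}_{\rm loc}(\operatorname{int}\Omega)$.

Proof: Mollify $f\circ\Pi_0$ at scale $1/j$ with a nonnegative kernel. Choose a polynomial map $f_j$ within $1/j$ of the result in $C^1(B_j)$. Then $f_j\to f$ uniformly on bounded subsets of $\Omega$.

(a) The derivatives $Df_j$ are uniformly bounded on bounded sets.

(b) The set $\Omega_\delta\cap B_R$ is compact in $\operatorname{int}\Omega$. Mollification preserves the one-sided inequality. So for some $\kappa\geq 0$ all the matrices $Df_j+\kappa I$ are positive semidefinite on this set.

On the convex set $Y=X\cap\Omega_\delta\cap B_R$ consider the map

$$x\mapsto P_L\big(f_j(x)+(\kappa+1)x\big).$$

It is injective, and its derivative $N_j:L\to L$ has all singular values at least one. Each $\mu_i$ exceeds the corresponding singular value of $N_j$ by at most $\kappa+1$. Therefore $J_Xf_j\le(\kappa+3)^d|\det N_j|$. The integral of $|\det N_j|$ is the volume of the image of $Y$, which is bounded in $j$. (This is the usual area estimate for monotone graphs; see Alberti and Ambrosio [2].)

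(c) Passing to a subsequence, we may assume that $\sum_j\int_E\|Df_j-Df\|^{n-1}<\infty$ for every compact $E\subset\operatorname{int}\Omega$. Then the everywhere defined Borel function

$$m(x)=\sup_j\,(1+\|Df_j(x)\|)^{n-1}$$

is locally integrable on $\operatorname{int}\Omega$. It does not depend on $w$, and it dominates every $J_Xf_j$. This settles the piece $X=\Omega$.

Let $w$ range over a closed ball $W\subset\operatorname{int}\Omega$, and put $R'=R+\max_W\|w\|$. For every other piece, $X\cap\Omega_\delta\cap B_R$ lies in the image, under $(s,q)\mapsto sw+q$, of one of the sets

$$D=\{(1,q)\mid q\in F\cap B_{R'}\},\qquad F\text{ a face of }K,$$

$$D=\{(s,q)\mid\delta\le s<1,\ q\in((1-s)F)\cap B_{R'}\},\qquad F\text{ a proper face of }\Omega .$$

The set $D$ is bounded, has dimension at most $d$, and is independent of $w$. All points $sw+q$ with $w\in W$ and $(s,q)\in D$ lie in one compact set $E\subset\operatorname{int}\Omega$. By Fubini's theorem,

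$$\int_W\int_Dm(sw+q)\,d\mathcal H^d(s,q)\,dw\le\mathcal H^d(D)\,\delta^{-n}\int_Em<\infty .$$

So the inner integral is finite for almost every $w\in W$. Since $(s,q)\mapsto sw+q$ is linear, the integral of $m$ over $X\cap\Omega_\delta\cap B_R$ is then finite too. Countably many choices of $W$, $\delta$ and $R$ suffice. □

For the next two lemmas assume Condition 4.1. Take $V,H,e_0,S$ from Lemma 3.4, with $H$ consisting of generic vectors. Dropping finitely many terms, assume that $\|f_j-f\|\le e_0$ on $\bar V$. Define

$$E_j(h,\delta)=\{x\in\bar V\mid(x,s)\text{ solves (3.1) for }f_j\text{ with some }s\in[\delta,S]\}.$$

**Lemma 4.3.** For almost every $h\in H$ there is a subsequence along which

$$\sup_j\mathcal H^1(E_j(h,\delta))<\infty\qquad\text{for every }\delta>0. \tag{4.3}$$

Proof: Fix $\delta\le1$ and split $E_j(h,\delta)$ according to the piece in (4.1). A piece with $\dim X\le1$ contributes length at most $\operatorname{diam}V$. Now let $d=\dim X\ge2$ and $Y=X\cap\Omega_\delta\cap\bar V$.

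In type (B), the contribution lies in the fiber over $P_Th$ of

$$\theta_j=-P_Tf_j/\sigma:\ Y\to T .$$

In type (A), put $c=\delta\min_{h\in H}\|P_Th\|>0$. The contribution lies in the fiber over $P_Th/\|P_Th\|$ of

$$\theta_j=-P_Tf_j/\|P_Tf_j\|,$$

which maps $\{x\in Y\mid\|P_Tf_j(x)\|\ge c\}$ into the unit sphere of $T$.

In both types the target has dimension $d-1$, the denominator is bounded away from zero, and $f_j$ is uniformly bounded. The $i$th singular value of $D\theta_j$ is therefore at most $C(1+\mu_i)$, with $C$ independent of $j$. By Theorem 2.2 and Condition 4.1, the integral of the fiber length over the target is bounded in $j$.

The images of Lebesgue measure on $H$ under $h\mapsto P_Th$ and $h\mapsto P_Th/\|P_Th\|$ have bounded densities. Summing over the pieces, we obtain measurable functions $\ell_j(\cdot,\delta)$ with

$$\mathcal H^1(E_j(h,\delta))\le\ell_j(h,\delta),\qquad\int_H\ell_j(h,\delta)\,dh\le C_\delta .$$

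By Fatou's lemma,

$$\liminf_{j\to\infty}\ \sum_{i\ge1}\frac{2^{-i}\,\ell_j(h,1/i)}{1+C_{1/i}}<\infty$$

for almost every $h\in H$. A subsequence along which this sum is bounded satisfies (4.3). □

## 5. Existence of the Path

Lemma 4.3 bounds the motion of $x$ only. The next lemma controls the motion of $s$ as well.

**Lemma 5.1.** Let $h\in H$ and a subsequence satisfy (4.3), and let $\gamma_j$ be the arc of Lemma 3.5 for $f_j$. For $\varepsilon,\delta>0$, the number of non-overlapping subarcs of $\gamma_j$ that lie in $\{s\ge\delta\}$ and have diameter at least $\varepsilon$ is bounded independently of $j$.

Proof: Let $X_1,\dots,X_k$ be the projections to $x$-space of non-overlapping subarcs in $\{s\ge\delta\}$. By (4.2) and the injectivity of $\gamma_j$, all but finitely many points lie in at most $M$ of them. Each $X_i$ is connected, so

$$\sum_i\operatorname{diam}X_i\le\sum_i\mathcal H^1(X_i)\le M\,\mathcal H^1(E_j(h,\delta)). \tag{5.1}$$

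The functions in (4.2) with $g=f_j$ are uniformly equicontinuous on their domains in $\bar V$. Choose $\eta\in(0,\varepsilon/2]$ so that each varies by at most $\varepsilon/(4M)$ on sets of diameter less than $\eta$. By (5.1), the number of subarcs with $\operatorname{diam}X_i\ge\eta$ is bounded in $j$.

Now consider a subarc of diameter at least $\varepsilon$ with $\operatorname{diam}X_i<\eta$. Its values of $s$ fill an interval of length at least $\varepsilon/2$. The values taken at points with $x\ne w$ are covered by $M$ intervals of total length at most $\varepsilon/4$. So the subarc meets the segment $\{w\}\times[0,S]$ in a set of length at least $\varepsilon/4$. Since $\gamma_j$ is injective, there are at most $4S/\varepsilon$ such subarcs. □

**Theorem 5.2.** Let $f$ be continuous on $\Omega$. The conclusion below holds

(a) for every $w\in\Omega$, if $f$ is locally Lipschitz on $\Omega$;

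(b) for every $w\in\operatorname{int}\Omega$, if $f$ is locally one-sided Lipschitz;

(c) for almost every $w\in\operatorname{int}\Omega$, if $f\in W^{1,n-1}_{\rm loc}(\operatorname{int}\Omega)$.

For almost every $h$ such that $(w,h)$ is admissible, there is a bounded path $(x(\tau),s(\tau))$, $0\le\tau<1$, of solutions of (3.1) with the following properties.

(5.2) $x(0)=w$, $s(\tau)>0$, and $s(\tau)\to0$ as $\tau\to1$.

(5.3) $x(\cdot)$ has finite length on $[0,\tau_1]$ for every $\tau_1<1$.

(5.4) The limit points of $x(\tau)$ as $\tau\to1$ form a nonempty connected set of stationary points.

Proof: By Lemma 4.2 we may assume Condition 4.1. The generic vectors $h$ with $(w,h)$ admissible are covered by countably many balls $H$ of the kind used above. So it suffices to treat $h\in H$ and a subsequence satisfying (4.3).

Let $\gamma_j=(x_j,s_j)$ be the arcs of Lemma 3.5, and put $\psi(x,s)=(sx,s)$. On $\bar V\times[0,S]$ the map $\psi$ is Lipschitz, say with constant $C$. It is a homeomorphism of $\{s>0\}$ onto its image, and it sends $\{s=0\}$ to the origin.

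Given $\varepsilon>0$, choose $\delta>0$ so that the image of $\{s\le2\delta\}$ has diameter less than $\varepsilon$. A subarc whose image has diameter at least $\varepsilon$ then has a point with $s>2\delta$. Either it stays in $\{s\ge\delta\}$ and has diameter at least $\varepsilon/C$, or it contains a subarc in $\{s\ge\delta\}$ of diameter at least $\delta$. By Lemma 5.1, the paths $\psi\circ\gamma_j$ satisfy the hypothesis of Lemma 2.3.

After reparametrization, a subsequence converges uniformly to a path $\gamma$ from $\psi(w,S)$ to the origin. Let $\tau^*>0$ be the first time at which the last coordinate of $\gamma$ vanishes. On $[0,\tau^*)$ put $(x,s)=\psi^{-1}\circ\gamma$. Then $\gamma_j\to(x,s)$ uniformly on compact subintervals. Passing to the limit in (3.2) shows that $(x(\tau),s(\tau))$ solves (3.1) for $f$. Rescaling $[0,\tau^*)$ to $[0,1)$ gives (5.2).

On $[0,\tau_1]$ we have $s_j\ge\delta$ for some $\delta>0$ and all large $j$. By (5.1), the length of $x_j$ on this interval is bounded in $j$. Lower semicontinuity of length gives (5.3).

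Finally, the limit set of a bounded path is nonempty and connected. Its points satisfy (3.2) with $s=0$, which gives (5.4). □

We now obtain the counterparts of Theorems 6.4 and 6.7 of [12].

**Theorem 5.3.** Suppose that the set of stationary points is totally disconnected. Then the solution set of (3.1) contains a path from $w$ to a stationary point in each of the following cases.

(a) $f$ is locally Lipschitz and satisfies Condition 3.1 at $w$: for almost every sufficiently small $h\in\operatorname{int}K^+$.

(b) $f$ is locally Lipschitz and strongly copositive with respect to $w$: for almost every $h\in\operatorname{int}K^+$.

(c) $f$ is continuous, belongs to $W^{1,n-1}_{\rm loc}(\operatorname{int}\Omega)$ and satisfies Condition 3.1 at $w^0$: for almost every $w\in\operatorname{int}\Omega$ near $w^0$ and almost every sufficiently small $h\in\operatorname{int}K^+$.

Proof: Combine Lemma 3.3 with Theorem 5.2. The set in (5.4) is a single point, so the path extends continuously to $\tau=1$. □

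The regular value assumption of [12] makes the stationary points isolated, by the inverse function theorem on the boundary cells of that system. Thus the hypotheses on $f$ in Theorems 6.4 and 6.7 of [12] imply those of (a) and (b), respectively.

## 6. The Algorithm

In this section $f$ is locally Lipschitz, $(w,h^0)$ is admissible, and $V,H,e_0,S$ are as in Lemma 3.4. Define the normal map (see [15])

$$G(z,s)=f(\Pi_s(z))+z-\Pi_s(z).$$

If $G(z,s)+sh=0$, then $(\Pi_s(z),s)$ solves (3.1). For any $z$, the point $\Pi_0(z)$ is stationary for $f$ shifted by the constant $-G(z,0)$. So $\|G(z,0)\|$ measures its error.

We use standard simplicial pivoting (Todd [21]) with grid size $\varepsilon=S/k$, where $k$ is an integer.

*Step 1.* Choose $h\in H$ and put $z^0=w-f(w)-Sh$.

*Step 2.* Let $G_\varepsilon$ be the piecewise linear interpolant of $G$ on the Freudenthal triangulation of $R^n\times[0,S]$ with grid size $\varepsilon$. Starting at $(z^0,S)$, follow the zeros of $G_\varepsilon(z,s)+sh$ by lexicographic pivoting.

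*Step 3.* On reaching a point $(z,0)$, output $\Pi_0(z)$.

The lexicographic rule amounts to adding an arbitrarily small constant vector to the equation. It produces a piecewise linear path that visits no simplex twice and can end only at $s=0$ or $s=S$.

**Theorem 6.1.** There are a ball $B$ and a constant $C$, independent of $\varepsilon$, such that the following hold for all sufficiently small $\varepsilon$.

(a) For every $h\in H$ the algorithm stops with $\|G(z,0)\|\le C\varepsilon$.

(b) For $h$ uniform in $H$, the mean number of pivots is at most

$$\frac C\varepsilon\int_B\big(\varepsilon+\|G(z,0)\|\big)^{1-n}dz .$$

(c) If $\int_B\|G(z,0)\|^{1-n}dz<\infty$, this mean is $O(1/\varepsilon)$. In that case, for almost every $h\in H$, (3.1) has a solution path of finite total length from $w$ to a stationary point.

Proof: The letter $C$ denotes varying constants. Let $D=\{(z,s)\mid 0\le s\le S,\ \Pi_s(z)\in\bar V\}$. Within a fixed distance of $D$, the function $f$ is evaluated only on a bounded set, so $G$ is Lipschitz there. Hence a point of the traced path in $D$ satisfies

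$$G(z,s)+e+sh=0,\qquad\|e\|\le C\varepsilon . \tag{6.1}$$

(a) For small $\varepsilon$, Lemma 3.4 shows that $x=\Pi_s(z)\notin\partial V$. So the path stays in $D$, and $z=x-f(x)-e-sh$ stays in a fixed bounded set.

Suppose that (6.1) holds at a point $(z,S)\in D$, as it does at $(z^0,S)$. By (3.4), $w-z'\in K^+$ for all $z'$ within $e_0/2$ of $z$. There $G(z',S)=f(w)+z'-w$, and so $G_\varepsilon(\cdot,S)$ equals this translation near $z$. The starting zero is therefore nonsingular and is the only zero in $D$ at level $S$. The path must end at $s=0$, and (6.1) gives (a).

(b) Each visited simplex lies in a grid cube, and a cube contains $(n+1)!$ simplices. Let $(p,i\varepsilon)$, $i\ge1$, be the top corner of the cube. By (6.1), $p$ lies in a fixed bounded set and

$$\|G(p,i\varepsilon)+i\varepsilon h\|\le C\varepsilon . \tag{6.2}$$

This confines $h$ to a ball of radius $C/i$, an event of probability at most $Ci^{-n}$. It is possible only if $\|G(p,0)\|\le Ci\varepsilon$. Summing over these $i$, the mean number of cubes over $p$ satisfying (6.2) is at most

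$$C\big(1+\|G(p,0)\|/\varepsilon\big)^{1-n}=\frac C\varepsilon\,\varepsilon^n\big(\varepsilon+\|G(p,0)\|\big)^{1-n}.$$

The quantity $\varepsilon+\|G(\cdot,0)\|$ varies by a bounded factor on a grid cube. Summing over $p$ gives (b).

(c) The first assertion follows from (b). Let $N_\varepsilon(h)$ be the number of cubes just counted. By Fatou's lemma, $\liminf_{\varepsilon\to0}\varepsilon N_\varepsilon(h)<\infty$ for almost every $h$. For such $h$, a sequence of traced paths has bounded length. Parametrized at constant speed, they have a uniformly convergent subsequence.

By (6.1), the limit is a path of finite length in $\{G+sh=0\}$ from $(z^0,S)$ to $s=0$. Its image under the Lipschitz map $(z,s)\mapsto(\Pi_s(z),s)$ is the required path. □

The integral in (c) is finite if $\operatorname{dist}(z,Z)\le C\|G(z,0)\|^\theta$ on $B$ for some finite set $Z$ and some $\theta>1-1/n$. No differentiability at the stationary points is needed for this.

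## 7. Sharpness of the Regularity Conditions

The construction below combines two familiar devices. One is the repeated folding that produces maps whose fibers contain no arcs (see Levin [19]). The other is the compression of almost all fibers into thin tubes, which is common in counterexamples for Sobolev maps. We put $d=n-1$ and $I=[0,1]^d$. Boxes have sides parallel to the axes.

**Lemma 7.1.** For $0<\beta<1$ there are a Lipschitz map $U:[0,7]\times I\to I$ and disjoint boxes $C_1,C_2,C_3\subset I$, with sides at least $\beta/6$ and total volume at most $\beta^d$, such that:

(7.1) $U(\xi,y)=y$ on the boundary of $[0,7]\times I$.

(7.2) On $[3,4]\times C_i$ the map $U$ is independent of $\xi$, and is a coordinatewise affine bijection of $C_i$ onto $I$.

(7.3) Every path in $U^{-1}(\operatorname{int}I)$ joining $\xi=0$ and $\xi=7$ has three non-overlapping subpaths, each joining $\xi=3$ and $\xi=4$ within some $[3,4]\times C_i$.

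Proof: Let $\zeta$ be the piecewise linear function with values $0,1,0,1$ at $0,\frac13,\frac23,1$. Define $v(\xi,a)$ on $[1,6]\times[0,1]$ by

$$v(1,a)=\min\{3a,1\},\qquad v(\xi,a)=\zeta(a)\ \ (2\le\xi\le5),\qquad v(6,a)=\max\{3a-2,0\},$$

with linear interpolation in $\xi$ in between.

Cut $I$ into three slabs at $y_1=\frac13,\frac23$. On each slab let $q$ be the dilation by $1/\beta$ about its center, followed by the radial retraction onto the slab. Then $q$ fixes the boundary of the slab, maps a central box affinely onto the slab, and maps the rest into the boundary.

Let $\chi:[1,6]\to[0,1]$ be Lipschitz, equal to $1$ on $[3,4]$ and to $0$ outside $(2,5)$. Put

$$U_0(\xi,y)=\big(v(\xi,y_1'),y_2',\dots,y_d'\big),\qquad y'=(1-\chi(\xi))y+\chi(\xi)q(y).$$

Consider a path in $U_0^{-1}(\operatorname{int}I)$ from $\xi=1$ to $\xi=6$. It starts with $y_1<\frac13$ and ends with $y_1>\frac23$. It can meet $y_1=\frac13$ only where $\xi>5$, because $v(\xi,\frac13)=1$ for $\xi\le5$. Likewise it can meet $y_1=\frac23$ only where $\xi<2$. So it crosses $3\le\xi\le4$ at least three times. Each crossing stays in one central box, since the other points of this band are mapped into $\partial I$.

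It remains to arrange (7.1). Let $o$ be the center of $I$. For $1\le\xi\le6$ put $U(\xi,y)=U_0(\xi,2y-o)$ on the concentric cube of half the size. For $y=o+\mu(\hat y-o)$ with $\hat y\in\partial I$ and $\frac12\le\mu\le1$, put

$$U(\xi,y)=(2-2\mu)U_0(\xi,\hat y)+(2\mu-1)\hat y .$$

This value lies in $\partial I$, because $U_0(\xi,\cdot)$ maps each facet of $I$ into itself. On $[0,1]$ and $[6,7]$ interpolate linearly to the identity at $\xi=0$ and $\xi=7$. The rescaled central boxes are the $C_i$. □

Let $\omega$ be a concave modulus of continuity with $\omega(a)/a\to\infty$ as $a\to0$. If $n\ge3$, also fix $p\in[1,n-1)$. For $n=2$ the assertions about $p$ are omitted.

**Lemma 7.2.** There is a continuous $u:[1,2]\times I\to I$ of class $W^{1,p}$ with the following properties. The difference $u(r,y)-y$ vanishes on the boundary, is as uniformly small as we wish, and has modulus of continuity $2\omega$. For almost every $c\in I$, no path in $u^{-1}(c)$ joins $r=1$ and $r=2$.

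Proof: Choose $\beta$ with $6\beta^{d/p-1}<1$, or $\beta=\frac12$ if $n=2$. Choose closed intervals $T_0=[1,2],T_1,\dots$, all containing $[\frac54,\frac74]$, with $T_{k+1}\subset\operatorname{int}T_k$. Let $\xi_k:T_k\to[0,7]$ be an increasing piecewise linear bijection taking $T_{k+1}$ onto $[3,4]$.

We construct maps $u_k$ and *blocks* $T_k\times C$ of generation $k$. On a block, $u_k(r,y)=\Phi(y)$, where $\Phi$ is a coordinatewise affine bijection of $C$ onto a cube of side $\ell\le1$. The sides of $C$ are at least $\ell(\beta/6)^k$. We start with $u_0(r,y)=y$ and the block $T_0\times I$.

In each block of generation $k$, cut $C$ into $N_k^d$ congruent boxes $C'$. Let $\alpha:I\to C'$ be a coordinatewise affine bijection, and put

$$u_{k+1}(r,y)=\Phi\Big(\alpha\big(U(\xi_k(r),\alpha^{-1}(y))\big)\Big)\qquad\text{on }T_k\times C' .$$

Elsewhere put $u_{k+1}=u_k$. This map is continuous by (7.1). By (7.2), the sets $T_{k+1}\times\alpha(C_i)$ serve as the blocks of generation $k+1$.

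The difference $e_k=u_{k+1}-u_k$ is supported in a set of volume at most $\beta^{dk}$, and $\|e_k\|\le\sqrt d/N_k$. Once $N_k$ exceeds the Lipschitz constant of $\xi_k$, the map $e_k$ has Lipschitz constant at most $L_k=C_0(6/\beta)^k$, where $C_0$ depends only on $U$. Hence

$$\|De_k\|_{L^p}\le C_0\,(6\beta^{d/p-1})^k,$$

which is summable. Since $\omega(a)/a\to\infty$, we can also take $N_k$ so large that

$$\min\{L_ka,\ 2\sqrt d/N_k\}\le2^{-k}\omega(a)\qquad\text{for all }a>0,$$

and that $\sum_k\sqrt d/N_k$ is as small as we wish. Then $u=\lim u_k$ has the stated regularity.

Let $c$ lie on the boundary of none of the countably many cubes $\Phi(C')$. Consider a path in $u^{-1}(c)$ that crosses a block of generation $k$, meaning that it joins the two ends of $T_k$ within the block. Outside the interiors of the blocks of generation $k+1$ we have $u=u_{k+1}$. The path therefore avoids all the sets $T_k\times\partial C'$ and $T_{k+1}\times\partial\alpha(C_i)$. So it stays in one $T_k\times C'$, and $u_{k+1}$ takes values in $\operatorname{int}\Phi(C')$ along it.

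By (7.3), the path has three non-overlapping subpaths crossing blocks of generation $k+1$. By induction, a path joining $r=1$ and $r=2$ would cross $[\frac54,\frac74]$ at least $3^k$ times for every $k$. This contradicts uniform continuity. □

**Theorem 7.3.** Let $\Omega=R^n_+$, and let $\omega$ and $p$ be as above. There is a continuous $f\in W^{1,p}_{\rm loc}$, with $f(x)-x$ having modulus of continuity $C\omega$ for some constant $C$, such that:

(a) $f$ is strongly copositive with respect to every $w\in[0,1]^n$;

(b) $x^*=(5,\dots,5)^t$ is the only stationary point, and $f(x)=x-x^*$ near it;

(c) for every $w\in[0,1]^n$ and almost every $h>0$, no solution path of (3.1) starting at $w$ enters $\{x\mid\|x-x^*\|_1<1\}$.

Proof: Put $r(x)=\sum_i(x_i^*-x_i)$ and

$$\Psi(r,y)=r\,\Big(y_1,\dots,y_d,\ 1-\sum_{i=1}^dy_i\Big)^t,\qquad D=x^*-\Psi([1,2]\times I).$$

The map $\Psi$ is a diffeomorphism for $r>0$. With $u$ from Lemma 7.2, define

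$$f(x^*-\Psi(r,y))=-\Psi(r,u(r,y))\ \text{ on }D,\qquad f(x)=x-x^*\ \text{ outside }D .$$

Then $f$ has the stated regularity, and we may assume that $\|f(x)-(x-x^*)\|\le1$. On $D$ all coordinates are at least $3$, so $\|x-w\|\ge2$ there. Hence $(x-w)^t(f(x)-f(w))\ge\frac12\|x-w\|^2$ on $\Omega$, which is (a).

Since $\sum_if_i(x)=-r(x)\neq0$ on $D\subset\operatorname{int}\Omega$, the set $D$ contains no stationary point. This gives (b).

For $h>0$ consider the closed set

$$E=\{x\in\Omega\mid r(x)\le2,\ f(x)=-sh\text{ for some }s\ge0\}.$$

A point of $E$ lies in $D$ or equals $x^*-sh$. In both cases its coordinates are at least $3$. Conversely, if $(x,s)$ solves (3.1), $r(x)\le2$ and all coordinates of $x$ exceed $1$, then $x\in\operatorname{int}\Omega_s$ and so $x\in E$.

Suppose that a solution path runs from $w$ to a point $x^1$ with $\|x^1-x^*\|_1<1$. Then $r(w)>2$, $r(x^1)<1$ and $x^1\in E$. Consider the part of the path after the last time that $r=2$. By the preceding paragraph, the times at which $x\in E$ form a set that is both open and closed in this part. So this whole part lies in $E$.

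The points of $E$ with $1\le r\le2$ belong to $D$, and their coordinates $(r,y)$ satisfy

$$u(r,y)=c,\qquad c=(h_1,\dots,h_d)\Big/\sum_{i=1}^nh_i .$$

We obtain a path in $u^{-1}(c)$ joining $r=2$ and $r=1$. By Lemma 7.2 this is impossible for almost every $h$. □

By Lemma 3.3(b), all pairs $(w,h)$ in this theorem are admissible. Hence the exponent $n-1$ in Theorem 5.2(c) cannot be lowered. Nor can the Lipschitz condition in Theorem 5.2(a) be relaxed to a weaker modulus, such as a Hölder or log-Lipschitz one.

Lastly we return to the system of [12]. Each of its solutions $x$ is a stationary point of $f+\max\{s-1,0\}h$ on $\Omega_s$ for some $s\ge0$.

**Theorem 7.4.** On $\Omega=R^2_+$ there is a $C^\infty$-function $f$ with a unique stationary point such that the following holds for all $w\in[0,1]\times[10,\infty)$ and all $h>0$. The function is strongly copositive with respect to $w$, but the system of [12] has no solution path from $w$ to the stationary point.

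Proof: Let $Z$ be the closure of the curve

$$x_1=3+\max\{0,\tfrac12-|x_2-5|\}\,\sin\frac1{x_2-5},\qquad x_2\ne5 .$$

No path in $Z$ joins $x_2=6$ and $x_2=4$. The complement of $Z$ consists of a left and a right open set. Choose a $C^\infty$-function $\varphi_0$ with $|\varphi_0|\le1$ which is negative on the left set, positive on the right set, and zero on $Z$.

Let $\chi:R^2\to[0,1]$ be $C^\infty$, equal to $1$ on $[\frac52,\frac72]\times[\frac92,\frac{11}2]$, and supported in $[2,4]\times[4,6]$. Put

$$\varphi=\chi\varphi_0+(1-\chi)(x_1-3),\qquad f(x)=(\varphi(x),\,x_2-3)^t .$$

Then $\varphi$ has the sign of $\varphi_0$, and $(3,3)^t$ is the only stationary point. The function $f$ differs from $x-(3,3)^t$ by at most $2$, and only where $\|x-w\|\ge4$. So it is strongly copositive with respect to $w$.

A solution with $4\le x_2\le6$ has $s<1$, because $w_2\ge10$. It therefore satisfies $\varphi(x)\ge0$, whence $x_1\ge\frac52>w_1$. Complementarity then gives $\varphi(x)=0$, that is, $x\in Z$. Hence no solution path crosses the strip $4\le x_2\le6$. □

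For this same function, Theorem 5.3(b) provides a path of (3.1) from each of these starting points for almost every $h$.

## 8. Remark

Theorem 5.2 asserts that a path exists. It does not assert that the solution set is free of branching, or that the path converges when the stationary points contain a nontrivial continuum. The algorithm of Section 6 needs neither property.

The constant in Theorem 6.1 depends on the problem and may be exponential in $n$. The mean is taken over the auxiliary direction $h$ only. This differs from smoothed analyses of homotopy methods, such as that of Attias et al. [4], in which the function itself is perturbed.

Theorem 7.3 shows sharpness for the system (3.1). We do not know whether an exact system with more random parameters can produce paths for Hölder continuous functions.
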